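# Power in societies with opinion leaders and mediators: a square-root law and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an opinion leader-follower through mediators (OLFM) system, an odd number $n$ of actors are arranged in $k$ layers. An actor gives up its initial decision when more than a fraction $q\ge 1/2$ of its predecessors oppose it or, under the unanimity rule, when all of them do. The society then decides by simple majority. Without influence, Penrose's law says that each actor has Banzhaf power of order $n^{-1/2}$. We ask whether an influence structure can push *every* actor far below this level.

With two layers it cannot, for any fixed $q$. Under unanimity it cannot for any fixed $k$, and moreover some $O(\sqrt n)$ actors can impose either outcome with probability $0.99$. In contrast, for every fixed $q<1$, five layers can reduce the power of all actors to $O(\log n/n)$, the least order possible for any neutral monotonic decision rule. Unanimity reaches this order too when the number of layers is unrestricted. Hence unanimity is the only one of these rules that preserves the square-root law for every fixed number of layers. We decide whether the law holds for all fixed $q$ and $k$, except for $k=3$ with $1/2<q<1$.

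## 1 Introduction

The two-step flow theory of communication holds that a society reaches its decisions through a minority of influential members, the opinion leaders [11]. Van den Brink, Rusinowska and Steffen [2,3] modelled this process by *opinion leader-follower (OLF) systems*. Each actor starts with a binary decision, the followers revise theirs in view of their leaders, and a majority vote is taken. A follower yields either to a *fraction* $q$ of its leaders [2] or only to *unanimous* leaders [3]. Riquelme [16] added *mediators*, who both receive and exert influence, and so obtained the layered *OLFM systems*. He treated unanimity, and asked what remains valid for other fraction values and more general graphs.

The position of an actor is measured by its *satisfaction*, which counts how often the outcome agrees with its initial decision. Satisfaction is an affine function of Banzhaf power [5,16], and it is close to the index of Hoede and Bakker [9]. The purpose of these models is to understand how the influence structure distributes this quantity. The papers [2,3,16] do so axiomatically, mainly through the effect of adding one edge. Molinero, Riquelme and Serna [12] showed that computing satisfaction is #P-hard already for two layers, and found tractable families. As far as we know, no earlier work on these systems determines whether a powerful actor must exist, or whether mediators change the answer.

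There are two natural benchmarks. Under direct majority every actor has power of order $n^{-1/2}$ [15], and in every neutral weighted majority game some actor has at least that order [7]. For arbitrary neutral monotonic rules, Kahn, Kalai and Linial [10] guarantee only the order $\log n/n$, which is that of the tribes rule of Ben-Or and Linial [1]. Such general inequalities have been applied to majority votes held after opinion dynamics [13].

In this paper we locate OLFM systems between these benchmarks. Let $\beta_q(n,k)$ be the least possible power of the most powerful actor, over all systems with $n$ actors, $k$ layers and rule $q$. For fixed $q$ and $k$, and odd $n\to\infty$, we prove the following.

| $\beta_q(n,k)$ | $k=2$ | $k=3$ | $k=4$ | $k\ge5$ | $k$ unrestricted |
|---|---|---|---|---|---|
| $q=1/2$ | $\Theta(n^{-1/2})$ | $O(n^{-5/8}\log^2 n)$ | $O(n^{-5/8}\log^2 n)$ | $\Theta(\frac{\log n}{n})$ | $\Theta(\frac{\log n}{n})$ |
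| $1/2<q<1$ | $\Theta(n^{-1/2})$ | open | $O(n^{-11/20}\sqrt{\log n})$ | $\Theta(\frac{\log n}{n})$ | $\Theta(\frac{\log n}{n})$ |
| unanimity | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ | $\Theta(\frac{\log n}{n})$ |

The lower bounds need no assumption on the degrees of the graph. For unanimity we also prove a collective version: every system with a bounded number of layers has an elite of $O(\sqrt n)$ actors that controls the outcome with probability $0.99$.

Section 2 fixes the model and the tools. Section 3 deals with OLF systems. Sections 4 and 5 deal with OLFM systems, first under unanimity and then with a fraction value. Section 6 discusses what is left open.

## 2 Satisfaction and power

We write the two decisions as $+1$ and $-1$. Let $G=(V,E)$ be a digraph with $n=|V|$ actors, and let $P(v)$ be the set of predecessors of $v$. We say that $G$ has *$k$ layers* if $V$ is divided into sets $\mathcal L_1,\dots,\mathcal L_k$, possibly empty, such that each edge goes from a layer to the next one and $\mathcal L_1$ consists of the actors without predecessors. An isolated actor is called *independent*.

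**Definition 1** ([2,16])**.** An *OLFM system* consists of a layered digraph with $n$ odd and a rule $q\in[1/2,1]$. Given the initial decisions $x\in\{-1,1\}^V$, the final decisions $c_v$ are computed layer by layer.

- If $q<1$, then $c_v=b$ when more than $q|P(v)|$ predecessors $j$ have $c_j=b$.
- The value $q=1$ stands for *unanimity*: $c_v=b$ when $P(v)\neq\emptyset$ and $c_j=b$ for all $j\in P(v)$.
- In all other cases $c_v=x_v$.

The *total vote* is $F=\sum_v c_v$, and the *collective decision* is $C=\operatorname{sign}F$. An *OLF system* is a system with two layers.

By induction on the layers, the functions $c_v$, $F$ and $C$ are nondecreasing and odd in $x$. An actor with exactly one predecessor repeats its decision. We call it a *copy* of that predecessor, and we use the same word for copies of copies.

Throughout, $x$ is uniformly random.

**Definition 2.** The *satisfaction* of $i$ is $\mathrm{Sat}(i)=|\{x : C(x)=x_i\}|$. Its *power* $\beta_i$ is the probability that reversing $x_i$ reverses $C$. We put $\beta^*=\max_i\beta_i$.

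Monotonicity gives $\beta_i=\mathbb E[Cx_i]$, and hence the identity of Dubey and Shapley [5]:
$$\mathrm{Sat}(i)=2^{n-1}(1+\beta_i).$$
So $\beta_i$ is the relative excess of the satisfaction of $i$ over that of a dummy.

**Definition 3.** Let $\beta_q(n,k)$ be the minimum of $\beta^*$ over the systems with $n$ actors, $k$ layers and rule $q$. The *square-root law holds for $(q,k)$* if $\beta_q(n,k)=\Theta(n^{-1/2})$ for odd $n\to\infty$.

The function $\beta_q(n,k)$ is nonincreasing in $k$, and $k=n$ imposes no restriction. In the system without edges every actor has power
$$p_n=2^{1-n}\binom{n-1}{(n-1)/2}\sim\sqrt{\frac{2}{\pi n}}.$$
By [10], every balanced Boolean function of $n$ variables has a variable that is pivotal with probability $\Omega(\log n/n)$. Therefore
$$\Omega(\log n/n)\le\beta_q(n,k)\le p_n. \tag{1}$$

Besides standard estimates for sums of independent variables, we use three known results about uniform random signs.

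- **Harris' inequality** [8]. Two nondecreasing functions have nonnegative covariance.
- **The OSSS inequality** [14, inequality (6)]. Let $g$ be a $\pm1$-valued function computed by a decision tree that reads $x_i$ with probability $\delta_i$. Then every nondecreasing real function $f$ satisfies $\operatorname{Cov}(f,g)\le\sum_i\delta_i\operatorname{Cov}(f,x_i)$. In [14] the last factor is the mean absolute change of $f$ when $x_i$ is resampled, which equals $\operatorname{Cov}(f,x_i)$ for nondecreasing $f$.
- **The Erdős–Littlewood–Offord inequality** [6]. If $X$ of the real numbers $y_j$ have $|y_j|\ge h>0$, then $\sum_j y_jx_j$ lies in any given interval of length $h$ with probability $O((1+X)^{-1/2})$.

Our first lemma says that influence never reduces the expected margin of the vote. It is a special case of a known comparison for associated variables [4].

**Lemma 1.** *In every OLFM system, $\sum_v\mathbb E[Cc_v]=\mathbb E|F|\ge np_n$.*

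*Proof.* The equality holds because $CF=|F|$. Replace the terms $c_v$ of $F$, one at a time, by new independent uniform signs. When $c_v$ is replaced, let $R$ be the sum of the other current terms. For $c=\pm1$ we have
$$|R+c|=\tfrac12(|R+1|+|R-1|)+c\,H(R),\qquad H(y)=\tfrac12(|y+1|-|y-1|).$$
Since $H$ is nondecreasing and $\mathbb E c_v=0$, Harris' inequality gives $\mathbb E[c_vH(R)]\ge0$. For a new sign this expectation is $0$. So no replacement increases the expected absolute value of the sum, and its final value is $\mathbb E|\sum_ix_i|=np_n$. ∎

## 3 OLF systems

In this section we show that two layers cannot break the square-root law for a fixed rule. Unanimity will be covered by Theorem 2.

For $S\subseteq V$ put $Y_S=\sum_{i\in S}x_i$ and $\varphi_S(y)=\mathbb E[C\mid Y_S=y]$. The function $\varphi_S$ is odd. It is also nondecreasing, since a uniform subset of $S$ of size $j+1$ is obtained by adding a random element to a uniform subset of size $j$. Consequently
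$$\sum_{i\in S}\beta_i=\mathbb E[CY_S]=\mathbb E\big[|Y_S|\,|\varphi_S(Y_S)|\big]. \tag{2}$$

**Theorem 1.** *Consider an OLF system with $n$ actors and fraction value $q$.*

1. *If $1/2<q<1$, then $\beta^*\ge\frac{2q-1}{2q}\,p_n$.*
2. *If $q=1/2$, then $\sum_i\beta_i^2\ge 1/81$, and so $\beta^*\ge 1/(9\sqrt n)$.*

*Proof.* For the first part, let $v\in\mathcal L_2$ and $S=P(v)$. Let $U$ be the event $|Y_S|>(2q-1)|S|$. On $U$ we have $c_v=\operatorname{sign}Y_S$, and $C$ does not depend on $x_v$. Outside $U$ we have $c_v=x_v$. Hence, by (2),
$$\mathbb E[Cc_v]=\beta_v+\mathbb E\big[|\varphi_S(Y_S)|\mathbf 1_U\big]\le\beta_v+\frac{\sum_{i\in S}\beta_i}{(2q-1)|S|}\le\frac{2q}{2q-1}\,\beta^*.$$
For $v\in\mathcal L_1$ we have $\mathbb E[Cc_v]=\beta_v$. The claim follows from Lemma 1.

For the second part, note that $c_v=\operatorname{sign}Y_v$, where $Y_v=Y_{S_v}$ and $S_v$ is whichever of $P(v)$ and $P(v)\cup\{v\}$ has odd size. Put
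$$s_v=|S_v|,\qquad e_v=\mathbb E|Y_v|,\qquad \ell_v=\frac{e_v}{s_v}Y_v,\qquad L=\sum_v\ell_v .$$
Thus $\ell_v$ and $L\ne0$ are the orthogonal projections of $c_v$ and $F$ on the linear forms. Every linear form $Z$ in uniform signs satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By Hölder's inequality this gives $e_v^2\ge s_v/3$.

First, $|Y_v|$ and $|\varphi_{S_v}(Y_v)|$ are nondecreasing functions of $|Y_v|$, so their covariance is nonnegative. By (2),
$$\mathbb E[Cc_v]=\mathbb E|\varphi_{S_v}(Y_v)|\le\frac{\mathbb E[CY_v]}{e_v}\le3\,\mathbb E[C\ell_v].$$
Summing over $v$ and applying the Cauchy–Schwarz inequality,
$$\|F\|_1\le3\,\mathbb E[CL]\le3\Big(\sum_i\beta_i^2\Big)^{1/2}\|L\|_2. \tag{3}$$

Second, take two actors $u,v$, and let $R=S_u\cap S_v$ and $r=|R|$. The Fourier coefficient of $c_v$ on a subset of $S_v$ depends only on its size, and it vanishes on the empty set. Among the subsets of $S_v$ of a given positive size, a proportion of at most $r/s_v$ lie in $R$. Hence $\|\mathbb E[c_v\mid x_R]\|_2^2\le r/s_v$, and likewise for $u$. As $c_u$ and $c_v$ are independent given $x_R$,
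$$\mathbb E[c_uc_v]\le\frac r{\sqrt{s_us_v}}\le\frac{3r\,e_ue_v}{s_us_v}=3\,\mathbb E[\ell_u\ell_v].$$
So $\|F\|_2^2\le3\|L\|_2^2$. Hölder's inequality now yields
$$\|L\|_2^2=\mathbb E[FL]\le\|F\|_1^{1/2}\|F\|_2^{1/2}\|L\|_4\le\sqrt3\,\|F\|_1^{1/2}\|L\|_2^{3/2}.$$
Thus $\|L\|_2\le3\|F\|_1$, and (3) finishes the proof. ∎

## 4 OLFM systems under unanimity

With mediators, the predecessors of an actor may be strongly dependent, and the symmetry behind (2) is lost. We show instead that each final decision can be found by reading few initial decisions on average.

### 4.1 A bounded number of layers

**Definition 4.** A *restriction* $\rho$ fixes the initial decisions of some actors, and leaves the others uniformly random. It is *closed* if $c_i$ is constant under $\rho$ for every actor $i$ that it fixes.

A subscript $\rho$ indicates this distribution. The empty restriction is closed. We put $K_k=(4^k-1)/3$, so that $K_1=1$ and $K_k=4K_{k-1}+1$.

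**Lemma 2.** *Consider a system with the unanimity rule, a closed restriction $\rho$ and an actor $v\in\mathcal L_k$. There is a decision tree that computes $c_v$ under $\rho$, whose leaves are closed restrictions, and whose expected number of readings is at most*
$$2K_k\min_{b=\pm1}\Pr\nolimits_\rho(c_v=b)\le K_k .$$

*Proof.* We use induction on $k$, for all closed restrictions at once. If $c_v$ is constant, we read nothing. Otherwise $x_v$ is not fixed, because $\rho$ is closed. For $k=1$ we just read $x_v$.

Let $k>1$, $P(v)=\{j_1,\dots,j_m\}$ and $A=2K_{k-1}$. Compute $c_{j_1},c_{j_2},\dots$ in turn. For each of them use the tree that the induction gives for the closed restriction reached so far. As soon as a value differs from $c_{j_1}$, read $x_v$ and return it. If this never happens, return $c_{j_1}$. This tree computes $c_v$. Its leaves are closed, since reading $x_v$ determines $c_v$.

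Fix $b$. Let $u$ be the probability that all predecessors decide $b$, and let $d$ be the probability that they disagree. Their decisions do not depend on $x_v$, so
$$\Pr\nolimits_\rho(c_v=b)=u+d/2.$$

The expected cost of computing $c_{j_1}$ is at most $A\Pr_\rho(c_{j_1}=b)\le A(u+d)$.

Now let $t\ge2$, and condition on any history that reaches $j_t$. The value $c_{j_1}$ is then known. By induction, the expected cost of computing $c_{j_t}$ is at most $A$ times the conditional probability that $c_{j_t}=-c_{j_1}$. So the unconditional expected cost of this step is at most $A$ times the probability that the first disagreement occurs at $j_t$. These probabilities add up to $d$, however large $m$ is.

Finally, $x_v$ is read with probability $d$. The total expected cost is at most
$$A(u+d)+Ad+d\le(4A+2)(u+d/2)=2K_k\Pr\nolimits_\rho(c_v=b).\qquad∎$$

Apply the OSSS inequality to these trees and sum over $v$. For a system with $k$ layers and the unanimity rule, a closed restriction $\rho$ and a nondecreasing real function $f$, we obtain
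$$\operatorname{Cov}_\rho(f,F)\le nK_k\max_i\operatorname{Cov}_\rho(f,x_i). \tag{4}$$

**Theorem 2.** *Every OLFM system with $n$ actors, $k$ layers and the unanimity rule satisfies*
$$\beta^*\ge\frac{3}{4^k-1}\,p_n .$$

*Proof.* Take $f=C$ and the empty restriction in (4). By Lemma 1, $np_n\le\mathbb E|F|\le nK_k\beta^*$. ∎

The same inequality yields a small controlling coalition. We build it greedily, as in [10], but we measure progress by the expected total vote and add whole paths to keep the restriction closed.

**Theorem 3.** *Let $0<\varepsilon<1$. Every OLFM system with $n$ actors, $k$ layers and the unanimity rule has a set $W$ of at most $3k4^k\sqrt{n/\varepsilon}$ actors such that, for both $b=\pm1$,*
$$\Pr(C=b\mid x_i=b\text{ for all }i\in W)\ge1-\varepsilon .$$

*Proof.* As $C$ is odd, it suffices to treat $b=1$. Put $t=\sqrt{n/\varepsilon}$ and $K=K_k$. If $t>n/2$ we take $W=V$, so assume $t\le n/2$.

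Let $W$ be a union of directed paths that start in $\mathcal L_1$, initially empty. Let $\rho$ fix its members to $1$. An actor with initial decision $1$ and a predecessor deciding $1$ also decides $1$. So all members of $W$ decide $1$, and $\rho$ is closed.

Write $\mu=\mathbb E_\rho F$. By monotonicity, $0\le\mathbb E_\rho c_v\le1$ for all $v$. Harris' inequality then gives
$$\operatorname{Var}_\rho F\ge\sum_v\big(1-(\mathbb E_\rho c_v)^2\big)\ge n-\mu .$$
Suppose that $\Pr_\rho(F<0)>\varepsilon$. Then Chebyshev's inequality also gives $\operatorname{Var}_\rho F\ge\varepsilon\mu^2$. By (4) with $f=F$, some actor $i\notin W$ has
$$\operatorname{Cov}_\rho(F,x_i)\ge\frac{\max\{n-\mu,\ \varepsilon\mu^2\}}{Kn}.$$
Add to $W$ a path from $\mathcal L_1$ to $i$, which has at most $k$ actors. Fixing $x_i=1$ raises $\mu$ by this covariance, and fixing the rest of the path cannot lower it. We repeat this step while $\Pr_\rho(F<0)>\varepsilon$.

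A step that starts with $\mu<t$ gains at least $1/(2K)$. So there are at most $2Kt+1\le3Kt$ such steps.

A step that starts with $2^jt\le\mu<2^{j+1}t$, where $j\ge0$, gains at least $4^j/K$. Here $2^j\le n/t\le t$, so there are at most $Kt2^{-j}+1\le2Kt2^{-j}$ such steps.

The process therefore stops within $7Kt$ steps, and $|W|\le7kKt\le3k4^kt$. ∎

For fixed $k$ and $\varepsilon<1/2$, the system without edges shows that the order $\sqrt n$ is optimal.

### 4.2 An unrestricted number of layers

Both theorems need the bound on the number of layers. We use a neutral variant of the tribes rule of [1].

**Definition 5.** Take disjoint sets of actors $Q_1,\dots,Q_T$, called *tribes*, with $|Q_t|=1+\lfloor\log_2(T-t+1)\rfloor$. Let $f_T(x)$ be the common initial decision of the first tribe whose initial decisions are unanimous. Such a tribe exists because $|Q_T|=1$.

**Lemma 3.** *Every actor is pivotal for $f_T$ with probability at most $4/T$.*

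*Proof.* The tribe $Q_t$ is unanimous with a probability $h_t$ between $1/(T-t+1)$ and $2/(T-t+1)$. The probability that no earlier tribe is unanimous is thus at most
$$\prod_{s<t}\frac{T-s}{T-s+1}=\frac{T-t+1}{T}.$$
For $i\in Q_t$ to be pivotal, this event must occur, and $Q_t$ must be unanimous for one of the two values of $x_i$. The second event is independent of the first and has probability at most $2h_t$. ∎

**Theorem 4.** *Under unanimity, with no bound on the number of layers:*

1. *$\beta_1(n,n)=\Theta(\log n/n)$.*
2. *For infinitely many $n$ there is a system in which $\Pr(C=1\mid x_i=1\text{ for all }i\in W)\ge3/4$ implies $|W|=\Omega(n^{\log_32})$. Here $\log_32>0.63$.*

*Proof.* For the first part, let $T=\lfloor n/(2+2\log_2n)\rfloor$, so that the tribes contain at most $n/2$ actors. Put $Q_t$ in layer $t$, with all edges from $Q_t$ to $Q_{t+1}$. Make the remaining actors copies of the member of $Q_T$. Up to and including the first unanimous tribe, all actors keep their initial decisions. All later actors adopt the decision of that tribe. The copies form a majority, so $C=f_T$. Now apply Lemma 3 and (1).

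For the second part, let $R_j$ be the $j$-fold iterated majority of three, a function of $3^j$ variables [1]. For two actors $a,b$ in one layer, we define a module $\Gamma_j(a,b)$ with $3^j$ new actors, one of which is its output.

The module $\Gamma_0(a,b)$ is a single actor with predecessors $a$ and $b$. The module $\Gamma_{j+1}(a,b)$ consists of two modules $\Gamma_j(a,b)$ and a third module $\Gamma_j$ attached to their two outputs. By induction, the output of $\Gamma_j(a,b)$ decides $c_a$ if $c_a=c_b$. Otherwise it decides $R_j$ of the initial decisions in the module.

Let $H_0$ be a single actor. Let $H_{j+1}$ consist of two disjoint graphs $H_j$ and a module $\Gamma_j$ attached to their outputs. Then $H_j$ is layered, has $3^j$ actors, and its output decides $R_j$. Adding $3^j+1$ copies of the output gives a system with $n=2\cdot3^j+1$ and $C=R_j$.

The majority of three independent signs with means $m_1,m_2,m_3\ge0$ has mean $(m_1+m_2+m_3-m_1m_2m_3)/2$. By induction, fixing $W$ to $1$ gives $C$ a mean of at most $2^{-j}|W|$. Probability $3/4$ therefore requires $|W|\ge2^{j-1}$. ∎

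## 5 OLFM systems with a fraction value

From now on $q<1$ is fixed, and implied constants may depend on it.

Our constructions simulate circuits, and the model puts three obstacles in the way. It has no constants, an unconvinced actor falls back on its own random decision, and every auxiliary actor votes. For the first obstacle we use the usual device for neutral functions, which is to let two disagreeing variables act as the constants. The other two are handled by averaging over many such pairs.

**Definition 6.** Let $D$ be even. A *unit* has two opinion leaders $z$ and $w$, its *references*, with $D$ copies of each in certain later layers. Let $I$ be a set of $\ell$ other actors in one of those layers, with $1\le\theta\le\ell<(1-q)D$.

A *$(z,\theta)$-gate on $I$* is an actor of the next layer with exactly $D$ predecessors. They are the members of $I$, $\lfloor qD\rfloor-\theta+1$ copies of $z$, and copies of $w$ for the rest. A *$(w,\theta)$-gate* is defined symmetrically.

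The inequalities on $\theta$ and $\ell$ ensure that both numbers of copies lie between $0$ and $D$.

**Lemma 4.** *Assume that $\theta=1$ or $\ell\le(2q-1)D$. If $x_z=x_w$, a $(z,\theta)$-gate on $I$ decides $x_z$. If $x_z\ne x_w$, it decides $x_z$ when at least $\theta$ members of $I$ do so, and otherwise it keeps its initial decision.*

*Proof.* If $x_z=x_w$, at least $D-\ell>qD$ predecessors decide $x_z$.

Let $x_z\neq x_w$. More than $qD$ predecessors decide $x_z$ exactly when at least $\theta$ members of $I$ do. At most $D-\lfloor qD\rfloor+\theta-1$ predecessors decide $x_w$. For $\theta=1$ this is at most $D/2\le qD$. In the other case it is less than $(1-q)D+\ell\le qD$. So the gate is never convinced of $x_w$. ∎

### 5.1 Five layers

**Theorem 5.** *For every fixed $q\in[1/2,1)$ and every $k\ge5$, $\beta_q(n,k)=\Theta(\log n/n)$.*

*Proof.* By (1), we only need a construction with five layers for large $n$. Put
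$$r=\lceil7000\ln n\rceil,\qquad T=\Big\lfloor\frac{(1-q)n}{1000\,r}\Big\rfloor,$$
and let $D$ be the least even integer greater than $3T/(1-q)$. Then $D>6T$ and $n/1000\le rD\le n/250$.

Place the tribes $Q_1,\dots,Q_T$ in layer 1, with one copy of each member in layer 2 and one in layer 3. This common part has at most $3T(1+\log_2T)\le rD$ actors. Add $r$ disjoint units, with copies of their references in layers 2, 3 and 4. Each unit also contains the following gates.

- In layer 3, for each $t$, two $(z,1)$-gates $A_t,A_t'$ on the copies of $Q_t$.
- In layer 4, for each $t$, a $(w,1)$-gate $B_t$ on the copies of $Q_t$ together with all $A_s,A_s'$ for $s<t$.
- In layer 5, $224D$ followers, each a $(z,1)$-gate on $\{B_1,\dots,B_T\}$.

Each gate has $\ell\le3T<(1-q)D$. A unit has $2+6D+3T\le7D$ actors outside layer 5. So far there are at most $232rD\le n$ actors, and we add independent actors to reach $n$.

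Fix the initial decisions of the tribes. Let $Q_\tau$ be the first unanimous tribe, and let $f=f_T(x)$. Consider an actor $v$ in layer 5. If $x_z=x_w$ in its unit, then $c_v=x_z$, so these two cases together contribute $0$ to $\mathbb E c_v$. If $x_z\ne x_w$, Lemma 4 shows that the conditional mean of $c_v$ is $x_z$ times the probability that some $B_t$ decides $x_z$. There are two cases.

- Let $x_z=f$ and $x_w=-f$. Every tribe before $Q_\tau$ has a member with decision $x_z$. So $A_s$ and $A_s'$ decide $x_z$ for $s<\tau$, and $B_\tau$ keeps its initial decision. The probability is at least $1/2$.
- Let $x_w=f$ and $x_z=-f$. Every tribe up to $Q_\tau$ has a member with decision $x_w$, so $B_t$ decides $x_w$ for $t\le\tau$. The gates $A_\tau$ and $A'_\tau$ keep their initial decisions. Unless both equal $x_z$, every later $B_t$ also decides $x_w$. The probability is at most $1/4$.

Hence $\mathbb E[fc_v]\ge\frac14\cdot\frac12-\frac14\cdot\frac14=\frac1{16}$. The total vote $Z$ of a unit therefore satisfies
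$$\mathbb E[fZ]\ge14D-7D=7D,\qquad|Z|\le231D .$$

Given the tribes, the units are independent. By Hoeffding's inequality, the sum of the $r$ values $fZ$ exceeds $3rD$, except with probability at most $\exp(-32r/462^2)\le1/n$. The vote of the independent actors is at most $rD$ in absolute value, except with probability $e^{-\Omega(n)}$. The common part casts at most $rD$ votes. So $\Pr(C\neq f_T)\le2/n$.

By Lemma 3, every actor has
$$\beta_i\le\frac4T+2\Pr(C\ne f_T)=O\Big(\frac{\log n}{n}\Big).\qquad∎$$

Together with Theorem 2, this characterizes unanimity.

**Corollary 1.** *A rule $q\in[1/2,1]$ satisfies the square-root law for every fixed number of layers if and only if it is unanimity.*

### 5.2 Three and four layers

Fewer layers suffice to break the law by a polynomial factor. We replicate a small graph whose total vote fluctuates much more than any one actor can move it on average.

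**Lemma 5.** *Consider a digraph with $k$ layers and $N$ actors, where $N$ may be even, and let $Y$ be its total vote under rule $q$. Suppose that $\Pr(|Y|\ge h)\ge p>0$, where $1\le h\le N$, and that $\mathbb E[Yx_i]\le a$ for all $i$, where $a\ge1$. Then for every odd $n\ge4N^2$,*
$$\beta_q(n,k)=O\Big(\frac ah\sqrt{\frac N{pn}}\Big).$$

*Proof.* Take $J=\lfloor n/(2N)\rfloor$ disjoint replicas of the digraph, and complete the system with at least $n/2$ independent actors. Fix an actor $i$. Let $Y'$ be the vote of its replica, or $Y'=x_i$ if it is an added actor. Write $F=Y'+R_1+R_2$, where $R_1$ comes from the other replicas and $R_2$ from the other added actors. These three terms are independent.

The vote of each replica is symmetric. Condition on the absolute values of the votes that form $R_1$, and let $X$ of them be at least $h$. The variable $X$ dominates a binomial variable with parameters $J-1$ and $p$, so $\mathbb E[1/(1+X)]\le1/(Jp)$. By the Erdős–Littlewood–Offord and Jensen inequalities, $R_1$ lies in any given interval of length $h$ with probability $O((Jp)^{-1/2})$.

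Next, $\Pr(R_2=y)=O(n^{-1/2})e^{-\Omega(y^2/n)}$. Partition the line into intervals of length $h$. Since $h\le\sqrt n$, the maxima of this probability over the intervals add up to $O(1/h)$. Hence
$$\max_y\Pr(R_1+R_2=y)=O\Big(\frac1{h\sqrt{Jp}}\Big).$$

Changing $x_i$ from $-1$ to $1$ raises $Y'$ by some $\Delta\ge0$ with $\mathbb E\Delta\le2a$. Given the two values of $Y'$, this changes $C$ for at most $\Delta$ values of $R_1+R_2$. So $\beta_i=O(a/(h\sqrt{Jp}))$. ∎

**Theorem 6.** *The square-root law fails with three layers for $q=1/2$, and with four layers for every $q<1$. More precisely:*

1. *$\beta_{1/2}(n,3)=O(n^{-5/8}\log^2n)$.*
2. *For fixed $1/2<q<1$, $\beta_q(n,4)=O(n^{-11/20}\sqrt{\log n})$.*

*Proof.* For the first part, let $m\ge4$ and $s=4^m+1$. Take $m$ disjoint groups of $s$ opinion leaders, where group $j$ points to a mediator $M_j$. Add $s$ followers in layer 3. Each follower $v$ has an opinion leader $z_v$ of its own, with $m-1$ copies in layer 2. The predecessors of $v$ are these copies and $M_1,\dots,M_m$. Thus $v$ follows the mediators $M_j$ if they are unanimous, and it follows $z_v$ otherwise. The graph has $N=\Theta(ms)$ actors.

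With probability $2^{-m-1}$, each of the $m$ groups and the set of all the $z_v$ have a positive majority. In that case $Y\ge s$. By symmetry we may take $h=s$ and $p=2^{-m}$.

The actors in layers 2 and 3 have odd indegree, so their initial decisions are never used. A leader $z_v$ affects only $m+1$ actors. A member $i$ of a group is pivotal for its mediator with probability $p_s\le s^{-1/2}$. Independently, that mediator is pivotal for a given follower with probability $2^{1-m}$. So
$$\mathbb E[Yx_i]\le1+s^{-1/2}(1+s2^{1-m})\le5,$$
and we may take $a=m+1$.

Choose the largest $m$ with $4N^2\le n$, so that $n=\Theta(m^216^m)$. Lemma 5 gives the bound $O(m^{3/2}2^{-m/2}n^{-1/2})=O(n^{-5/8}\log^2n)$.

For the second part, let $s$ be large and let $X$ be binomial with parameters $s$ and $1/2$. Let $\theta$ be the least integer for which $\alpha=\Pr(X\ge\theta)\le1/(2s)$. By Hoeffding's inequality, $s/2<\theta\le s/2+O(\sqrt{s\log s})$. Near $\theta$, consecutive binomial probabilities have ratio $1-O(\sqrt{\log s/s})$. So the first $\lceil\sqrt{s/\log s}\,\rceil$ terms of the tail $\alpha$ are all $\Omega(\Pr(X=\theta-1))$. With the minimality of $\theta$, this gives
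$$\Pr(X=\theta)\le\Pr(X=\theta-1)=O(s^{-3/2}\sqrt{\log s}),\qquad\alpha\ge\frac1{4s}. \tag{5}$$

Take $s$ disjoint groups of $s$ opinion leaders, with one copy of each leader in layer 2. Call a group *$b$-extreme* if at least $\theta$ of its members have initial decision $b$. Let $D$ be the least even integer greater than $s/\min\{1-q,2q-1\}$. Add $r=\lceil s^{3/2}\rceil$ units, with copies of their references in layers 2 and 3. Each unit also contains the following gates.

- In layer 3, a $(w,s-\theta+1)$-gate $B_t$ on the copies of group $t$, for each $t$.
- In layer 4, $80D$ followers, each a $(z,1)$-gate on $\{B_1,\dots,B_s\}$.

A unit has at most $5D$ actors outside layer 4, and the whole graph has $N=\Theta(rD)=\Theta(s^{5/2})$ actors. When $x_z\neq x_w$, Lemma 4 shows that $B_t$ keeps its initial decision if group $t$ is $x_z$-extreme, and decides $x_w$ otherwise.

With probability at least $s\alpha(1-2\alpha)^{s-1}\ge1/(4e)$, some group is $1$-extreme and none is $(-1)$-extreme. Fix such decisions of the groups. An actor of layer 4 then has mean at least $1/2$ if $(x_z,x_w)=(1,-1)$, and mean $0$ if $(x_z,x_w)=(-1,1)$. The two cases with $x_z=x_w$ cancel, so its mean is at least $1/8$.

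The vote of each unit thus has mean at least $10D-5D=5D$. By Hoeffding's inequality, the votes of the units add up to at least $2rD$ with probability $1-o(1)$. The groups and their copies cast only $2s^2\le rD$ votes. So we may take $h=rD$ and $p=\Omega(1)$.

A member of a unit affects only that unit, which has $O(s)$ actors. The initial decision of a copy is never used. A member of a group affects only itself and its copy, unless it changes whether the group is $b$-extreme for some $b$. By (5), this has probability $O(s^{-3/2}\sqrt{\log s})$. So we may take $a=O(s\sqrt{\log s})$.

Choose the largest $s$ with $4N^2\le n$, so that $n=\Theta(s^5)$. Lemma 5 gives the bound $O(s^{-1/4}\sqrt{\log s}\;n^{-1/2})=O(n^{-11/20}\sqrt{\log n})$. ∎

## 6 Concluding remarks

OLFM systems with a fraction value extend the model of [3] in two ways, by adding layers and by relaxing unanimity. For fixed parameters, each extension alone preserves the square-root law. Together they can lower the power of every actor to the minimum order allowed by (1), and three layers of mediators are enough for this.

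The proofs of Lemma 2 and of Theorems 2 and 3 do not need the edges to join consecutive layers. One can instead use induction on the longest path that ends at an actor. So under unanimity both theorems hold for every acyclic digraph whose paths have at most $k$ actors. This covers the edges between nonconsecutive layers suggested in [16].

Three questions remain. First, we have not decided whether the square-root law holds for $k=3$ and $1/2<q<1$, and we do not claim that the exponents in Theorem 6 are optimal. Second, under unanimity Theorem 2 shows that $\Omega(\log n)$ layers are needed to beat the law by a polynomial factor, while the construction for the first part of Theorem 4 uses $\Theta(n/\log n)$ layers. It would be interesting to know whether $4^k$ can be replaced by a polynomial in $k$. Finally, we have not determined how large the smallest controlling coalition can be when $q<1$, or under unanimity with an unrestricted number of layers.

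## References

1. M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *Proc. 26th FOCS*, 408–416, 1985.
2. R. van den Brink, A. Rusinowska and F. Steffen. Measuring power and satisfaction in societies with opinion leaders: dictator and opinion leader properties. *Homo Oeconomicus* 28, 161–185, 2011.
3. R. van den Brink, A. Rusinowska and F. Steffen. Measuring power and satisfaction in societies with opinion leaders: an axiomatization. *Social Choice and Welfare* 41, 671–683, 2013.
4. M. Denuit, J. Dhaene and C. Ribas. Does positive dependence between individual risks increase stop-loss premiums? *Insurance: Mathematics and Economics* 28, 305–308, 2001.
5. P. Dubey and L. S. Shapley. Mathematical properties of the Banzhaf power index. *Mathematics of Operations Research* 4, 99–131, 1979.
6. P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS* 51, 898–902, 1945.
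7. C. Gotsman and N. Linial. Spectral properties of threshold functions. *Combinatorica* 14, 35–50, 1994.
8. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philosophical Society* 56, 13–20, 1960.
9. C. Hoede and R. Bakker. A theory of decisional power. *Journal of Mathematical Sociology* 8, 309–322, 1982.
10. J. Kahn, G. Kalai and N. Linial. The influence of variables on Boolean functions. *Proc. 29th FOCS*, 68–80, 1988.
11. E. Katz and P. F. Lazarsfeld. *Personal Influence*. Free Press, 1955.
12. X. Molinero, F. Riquelme and M. Serna. Measuring satisfaction in societies with opinion leaders and mediators. arXiv:1605.04399, 2016.
13. E. Mossel, J. Neeman and O. Tamuz. Majority dynamics and aggregation of information in social networks. *Autonomous Agents and Multi-Agent Systems* 28, 408–429, 2014.
14. R. O'Donnell, M. Saks, O. Schramm and R. A. Servedio. Every decision tree has an influential variable. *Proc. 46th FOCS*, 31–39, 2005. arXiv:cs/0508071.
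15. L. S. Penrose. The elementary statistics of majority voting. *Journal of the Royal Statistical Society* 109, 53–57, 1946.
16. F. Riquelme. Satisfaction in societies with opinion leaders and mediators: properties and an axiomatization. arXiv:1405.3460, 2014.
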